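# ON THE KANTOROVICH CONSTANT OF THE NEWTON–CHEBYSHEV-TYPE PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton–Chebyshev-type processes of Ezquerro and Hernández depend on a parameter $p\in(0,1]$, but their classical semilocal convergence criterion $\ell\eta<0.32666$ does not. Let $H(p)$ be the best constant in such a criterion, over all Banach spaces and all operators with Lipschitz derivative. We prove that, with an absolute constant $C$,
$$\exp\Big(-\frac{C}{\sqrt{1-p}}\Big)\le 1-2H(p)\le\exp\Big(-\frac{1}{4\sqrt{1-p}}\Big)\qquad(0<p<1).$$
Thus Kantorovich's condition $\ell\eta\le1/2$ is insufficient for every $p<1$, although the gap closes faster than any power of $1-p$. For instance, $\ell\eta\le0.499998$ suffices when $p=0.99$.

*Mathematics Subject Classification.* 65J15, 65H10, 47J25, 49M15.

*Key words and phrases.* Banach space, multipoint iteration, Kantorovich condition, majorizing sequences, sharp convergence criterion.

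## 1. INTRODUCTION

Let $\mathcal X,\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be open and convex, and let $F:\mathcal D\to\mathcal Y$ be Fréchet differentiable. We want to compute a solution $x^*$ of
$$F(x)=0. \tag{1.1}$$

Ezquerro and Hernández [2] removed the second derivative from Chebyshev's method at the price of one more value of $F$. They obtained the Newton–Chebyshev-type method (NCTM)
$$\begin{aligned}
y_n&=x_n-\Gamma_nF(x_n),\qquad \Gamma_n=F'(x_n)^{-1},\\
z_n&=x_n+p\,(y_n-x_n),\\
x_{n+1}&=x_n-p^{-2}\,\Gamma_n\big((p^2+p-1)F(x_n)+F(z_n)\big),
\end{aligned}$$
where $p\in(0,1]$ is a free parameter. On smooth operators it has order at least three for every $p$.

We study it under Kantorovich's hypotheses [5]: $\Gamma_0$ exists and
$$\|\Gamma_0F(x_0)\|\le\eta,\qquad \|\Gamma_0(F'(x)-F'(y))\|\le\ell\|x-y\|\quad(x,y\in\mathcal D),\qquad \mathcal U(x_0,1/\ell)\subseteq\mathcal D. \tag{1.2}$$
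Here $\mathcal U$ denotes an open ball.

Newton's method converges if $\ell\eta\le1/2$. For (NCTM), the criterion in [2] is $\ell\eta<0.32666$, and preliminary Newton steps are proposed there to make up the difference; see also [3]. Argyros and Hilout [1] gave an affine invariant analysis that also uses a center-Lipschitz constant. Neither criterion involves $p$. Yet for $p=1$ the process is Traub's two-step method [10], which converges whenever $\ell\eta\le1/2$ [9].

It is therefore natural to ask for which $p$ the loss is real, and how large it is. Define $H(p)$ as the supremum of all $h\in(0,1/2]$ such that (1.2) and $\ell\eta\le h$ always imply that (NCTM) is well defined and converges to a solution. We show that $H(p)=1/2$ only for $p=1$, and that
$$\log\frac1{1-2H(p)}\ \text{ is of exact order }\ (1-p)^{-1/2}.$$
To our knowledge, neither statement has appeared before.

In Section 2 we majorize the distance between the iterates for $p<1$ and those for $p=1$. Comparing a perturbed iteration with an exact one is an old device in error analysis [6]. The point here is that the two-step method propagates relative perturbations with a factor of at most one, to first order, even when $\ell\eta=1/2$. The resulting recurrence $r\mapsto r+O(r^2)+O(1-p)$ has a bottleneck of length about $(1-p)^{-1/2}$, as in the theory of intermittency [8].

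In Section 3 we construct an operator on which the iterates pass through such a bottleneck and then escape to infinity. As in lower bounds for optimization methods [7], the construction activates new coordinates at each iteration.

## 2. SEMILOCAL CONVERGENCE ANALYSIS FOR (NCTM)

Let $p\in(0,1)$ and $h\in(0,1/2)$, and put
$$k=\frac{1-p}{1+p},\qquad \Delta=1-2h.$$
Define
$$a_0=1,\qquad q_n=\frac12\Big(1-\frac{\Delta}{a_n^2}\Big),\qquad a_{n+1}=\Big(1-q_n-\frac{q_n^2}{2}\Big)a_n. \tag{2.1}$$
With $s=\sqrt\Delta/a_n$ we have
$$\frac{a_{n+1}}{a_n}=\frac{3+6s^2-s^4}{8}=s+\frac{(1-s)^3(3+s)}{8}. \tag{2.2}$$
Hence $a_n$ decreases to $\sqrt\Delta$, and $q_n$ decreases from $h$ to $0$.

For $0\le r<1$ and $0\le q\le1/2$, let
$$r^\circ=\frac{r(q+r/2)}{1-r},\qquad
\Phi(r,q)=\frac{r^\circ(q+r+r^\circ/2)+rq^2/2+k(q+r+r^\circ)^2}{(1-r)(1-q-q^2/2)}. \tag{2.3}$$
The function $\Phi$ is increasing in $r$, $q$ and $k$. Set $r_0=0$ and $r_{n+1}=\Phi(r_n,q_n)$. Our convergence condition is
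$$r_n\le1/3\qquad(n\ge0). \tag{2.4}$$

**Lemma 2.1.** *Condition (2.4) implies $r_n\to0$. It holds in each of the following cases:*

(a) *$h=0.35$ and $p\in(0,1)$ is arbitrary;*

(b) *$12/13\le p<1$ and*
$$1-2h\ge\frac13\Big(\frac9{64}\Big)^{\nu},\qquad \nu=\Big\lfloor\frac35\sqrt{\frac{1+p}{1-p}}\Big\rfloor-2. \tag{2.5}$$

**Proof.** Assume (2.4) and let $r=\limsup r_n$. Since $q_n\to0$, we have $r\le\Phi(r,0)$. For $q=0$ and $r\le1/3$ we have $r^\circ\le r/4$. Thus $\Phi(r,0)\le\frac{177}{64}r^2\le\frac{59}{64}r$, and $r=0$.

In case (a), direct calculation gives $r_1<0.21$, $q_1<0.07$ and $\Phi(1/4,0.07)<0.247$ for all $k\le1$. Hence $r_n\le1/4$ for all $n$.

In case (b) we have $k\le1/25$ and $\nu\ge1$. Let $r\le1/10$ and $q=1/2$. Then
$$r^\circ=\frac r2+\frac{r^2}{1-r}\le\frac r2+\frac{10}9r^2\le\frac{11}{18}r.$$
The numerator in (2.3) is therefore at most $\frac38r+1.36r^2+0.438k$. It follows that
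$$\Phi(r,q)\le r+5.2r^2+1.3k\qquad(r\le1/10,\ q\le1/2). \tag{2.6}$$

The function $w(t)=\frac12\sqrt k\tan(2.6\sqrt k\,t)$ solves $w'=5.2w^2+1.3k$. For $0\le t\le\nu$ its argument is less than $\pi/2-5.2\sqrt k$. So on this interval $w$ is convex and $w\le1/10.4$. Convexity gives $w(n+1)\ge w(n)+w'(n)$ for $n<\nu$. By (2.6) and induction, $r_n\le w(n)<1/10$ for $n\le\nu$.

Next, (2.2) gives $a_{n+1}\le\frac38(1+2s^2)a_n$, whence $a_{n+1}^2\le\frac9{64}(a_n^2+8\Delta)$. By (2.5),
$$a_\nu^2\le\Big(\frac9{64}\Big)^\nu+\frac{72}{55}\Delta<5\Delta.$$
Thus $q_n<2/5$ for $n\ge\nu$. Finally,
$$\Phi\Big(\frac1{10},\frac25\Big)=\frac{0.03425+0.3025k}{0.468}<\frac1{10},$$
so $r_n\le1/10$ for all $n$. $\square$

**Theorem 2.2.** *Let $0<p<1$. Assume (1.2), $\ell\eta\le h<1/2$ and (2.4). Then (NCTM) is well defined, its iterates remain in $\mathcal U(x_0,1/\ell)$, and $x_n$ converges to a solution $x^*$ of (1.1). Moreover,*
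$$\ell\,\|x_n-x^*\|\le(1+r_n)a_n-\sqrt\Delta\qquad(n\ge0). \tag{2.7}$$

**Proof.** Replacing $F$ by $\ell\,\Gamma_0F(x_0+\cdot/\ell)$, we may assume that $x_0=0$, $F'(0)=I$, $\ell=1$ and $\|F(0)\|\le h$. By the Banach lemma,
$$\|F'(x)^{-1}\|\le\frac1{1-\|x\|}\qquad(\|x\|<1). \tag{2.8}$$

Let $\bar x_n,\bar y_n$ be the iterates for $p=1$ starting at $0$. Put $d_n=q_na_n$ and $e_n=q_n^2a_n/2$. We recall the classical estimates [9]:
$$\|\bar x_n\|\le1-a_n,\quad\|F(\bar x_n)\|\le a_nd_n,\quad\|\bar y_n-\bar x_n\|\le d_n,\quad\|\bar x_{n+1}-\bar y_n\|\le e_n. \tag{2.9}$$
They follow by induction from (2.8) and
$$\|F(\bar y_n)\|\le d_n^2/2,\qquad \|F(\bar x_{n+1})\|\le e_n(d_n+e_n/2)=a_{n+1}d_{n+1}.$$
Hence $\bar x_n$ converges to a solution $x^*$, with $\|\bar x_n-x^*\|\le a_n-\sqrt\Delta$. By Lemma 2.1, it remains to prove
$$\|x_n-\bar x_n\|\le r_na_n. \tag{2.10}$$

This is true for $n=0$. Assume it for some $n$, and drop that index. By (2.8) and (2.9), $\|F'(x)^{-1}\|\le1/((1-r)a)$. The identity
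$$F'(x)(y-\bar y)=-\big[F(x)-F(\bar x)-F'(x)(x-\bar x)\big]-\big(F'(x)-F'(\bar x)\big)(\bar y-\bar x)$$
gives $\|y-\bar y\|\le r^\circ a$. Since $r^\circ\le1/3<1-q$, the points $y$ and $z$ lie in the open unit ball.

Let $\hat x=y-F'(x)^{-1}F(y)$. Then
$$F'(x)(\hat x-\bar x_{n+1})=-\big[F(y)-F(\bar y)-F'(x)(y-\bar y)\big]-\big(F'(x)-F'(\bar x)\big)(\bar x_{n+1}-\bar y),$$
so that
$$\|F'(x)(\hat x-\bar x_{n+1})\|\le a^2\big(r^\circ(q+r+r^\circ/2)+rq^2/2\big). \tag{2.11}$$

To compare $\hat x$ with $x_{n+1}$, put $g(t)=\big(F'(x+t(y-x))-F'(x)\big)(y-x)$. This function vanishes at $0$ and has Lipschitz constant at most $\|y-x\|^2$. We have
$$F'(x)(x_{n+1}-\hat x)=F(y)-p^{-2}\big(F(z)-(1-p)F(x)\big)=\int_0^1g-p^{-2}\int_0^pg.$$
After applying a norming functional, we may treat $g$ as real valued. The right side then equals $\int_0^1\mathcal K g'$, where
$$\mathcal K(t)=1-t-p^{-2}\max\{p-t,0\}.$$
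This kernel has integral zero and is negative exactly on $[0,p/(1+p))$. It is affine there, with $\mathcal K(0)=1-1/p$. Hence $\int_0^1|\mathcal K|=k$, and
$$\|F'(x)(x_{n+1}-\hat x)\|\le k\|y-x\|^2\le ka^2(q+r+r^\circ)^2. \tag{2.12}$$
Adding (2.11) and (2.12) yields
$$\|x_{n+1}-\bar x_{n+1}\|\le\Phi(r,q)(1-q-q^2/2)a=r_{n+1}a_{n+1}.$$
This completes the induction. $\square$

## 3. DIVERGENCE OF (NCTM) UNDER THE KANTOROVICH CONDITION

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every $p\in(0,1)$ there are an integer $m\le C/\sqrt{1-p}$ and an operator $F$, defined on all of $\mathbb R^m$ with the $\ell^1$ norm, such that (1.2) holds with $x_0=0$, $\ell=1$ and*
$$\eta\le\frac12\Big(1-e^{-C/\sqrt{1-p}}\Big),$$
*all iterates of (NCTM) are well defined, and $\|x_n\|\to\infty$.*

We first outline the idea. The coordinates are grouped into generations. Each generation is switched on by one iteration and reaches its limit value at the next. In between, it overshoots that value. Because $p<1$, each iteration can be made to add an amount of order $1-p$ to the relative overshoot. The squares of the overshoots are collected in one further coordinate, where they are amplified.

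**Proof.** We use absolute constants $\lambda\in(0,1/4]$ (small) and $N_0,K_0\in\mathbb N$ (large), with $\lambda$ chosen first. Put
$$N=\max\{N_0,\lceil(1-p)^{-1/2}\rceil\},\qquad K=K_0N,\qquad \Delta=10^{-K},\qquad h=\frac{1-\Delta}2,$$
$$\varepsilon=\lambda/N,\qquad \mu=\lambda/N^2.$$
If $N_0$ is large, then for every $K_0\ge1$,
$$\Delta/a^2\le0.9^K\le\varepsilon^3\qquad\text{whenever }a\ge3^{-K}. \tag{3.1}$$
The constants implied by $O(\cdot)$ do not depend on $p,n,\lambda,N_0$ or $K_0$.

Let $\phi(t)=\frac12\max\{t,0\}^2$. Choose $\beta\in(0,1/2]$ with
$$\phi(1-p\beta)-\phi(1-\beta)=\mu. \tag{3.2}$$
This is possible because the left side vanishes at $\beta=0$, and at $\beta=1/2$ it equals $(1-p)(3-p)/8\ge\mu$.

**Step 1. The operator.** Let $m=4N+2$. The coordinates are $A_j,B_j,U_j,V_j$, which form *generation* $j$ for $0\le j<N$, together with $W$ and $M$. Define the linear forms
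$$D_j=A_j+B_j,\quad E_j=U_j+V_j,\quad S_j=U_{j-1}+B_j,\quad \sigma_j=\sum_{i<j}(D_i+E_i),\quad \tau=\sigma_N+W.$$
Forms with index $-1$ are zero.

We shall choose parameters $\alpha_j,\gamma_j,\theta_j\ge0$ and a function $b:\mathbb R\to\mathbb R$ with $b(0)=b'(0)=0$ and $b'$ Lipschitz with constant $1$. Put
$$Q_0=h,\qquad Q_j=D_{j-1}E_{j-1}+\tfrac12E_{j-1}^2\quad(j\ge1),\qquad \psi_j=\phi(S_j-\alpha_j)-\tfrac12B_j^2.$$
Let $\chi_j=\phi(V_{j-1}-\gamma_j)$ for $N/2\le j<N$, let $\chi_j=0$ otherwise, and put $\chi=\sum_j\chi_j$.

Define $F(x)=x-G(x)$, where
$$\begin{aligned}
A_j\circ G&=\sigma_{j-1}A_j+D_{j-1}E_{j-1}, & D_j\circ G&=\sigma_jD_j+Q_j-\psi_j-\chi_j,\\
U_j\circ G&=\sigma_{j-1}U_j+\phi(A_j-\theta_j), & E_j\circ G&=\sigma_jE_j+\tfrac12D_j^2+\psi_j,\\
\tau\circ G&=h+\tfrac12\tau^2-\chi, & M\circ G&=\tau M-\chi+b(M).
\end{aligned} \tag{3.3}$$
Summation gives
$$\sigma_n\circ G=h+\tfrac12\sigma_n^2-Q_n-\sum_{j<n}\chi_j. \tag{3.4}$$
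The remaining components are therefore
$$\begin{aligned}
B_j\circ G&=(\sigma_j-U_{j-1})B_j+(\sigma_j-\sigma_{j-1})A_j+U_{j-1}V_{j-1}\\
&\qquad+\big[\tfrac12S_j^2-\phi(S_j-\alpha_j)\big]+\big[\tfrac12V_{j-1}^2-\chi_j\big],\\
V_j\circ G&=\sigma_jV_j+(\sigma_j-\sigma_{j-1})U_j+A_jB_j+\big[\tfrac12A_j^2-\phi(A_j-\theta_j)\big]+\phi(S_j-\alpha_j),\\
W\circ G&=Q_N+\sigma_NW+\tfrac12W^2,
\end{aligned}$$
except that $B_0\circ G$ also contains the constant $h$.

Since $0\le\phi''\le1$, every component other than $M\circ G$ has nonnegative second partial derivatives almost everywhere. So does $\chi$. These components and $\chi$ add up to $h+\frac12\tau^2$. The terms $\tau M+b(M)$ contribute only to second derivatives involving $M$. Hence, for every pair of coordinates $i,l$,
$$\|\partial_i\partial_lG\|_1\le1\quad\text{almost everywhere}.$$
The norm of a bilinear map on $\ell^1$ is attained on a pair of coordinate vectors. Thus $G'$ is Lipschitz with constant $1$. Also $G'(0)=0$ and $\|G(0)\|_1=h$. So (1.2) holds with $\ell=1$ and $\eta=h$.

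**Step 2. The form of one iteration.** Write $x,y,z,x_+$ for $x_n,y_n,z_n,x_{n+1}$. For a function $g$, put
$$Lg(x')=g(x)+g'(x)(x'-x),\qquad Rg=p^{-2}\big(g(z)-Lg(z)\big).$$
Then (NCTM) reads
$$y=LG(y),\qquad x_+=LG(x_+)+RG. \tag{3.5}$$
If $g$ is a polynomial of degree at most two on the segment $[x,y]$, then $Rg=g(y)-Lg(y)$.

In the coordinates $A_0,D_0,U_0,E_0,A_1,\dots,E_{N-1},\tau,M$, each line of (3.3) involves only its own coordinate and earlier ones. Thus $F'$ is triangular. Moreover, once an initial group of coordinates solves its fixed point equations, it never moves again.

We take $b=0$ until Step 5, where we modify it without affecting the first $N$ iterations.

**Step 3. The first $N$ iterations.** We choose the parameters one generation at a time. At the same time we define *limit values* of the generations, marked by a star, which solve their fixed point equations. Put
$$a_n=1-\tau(x_n),\qquad \bar a_n=1-\sigma_n^*,\qquad \bar a_{-1}=\bar a_0=1,$$
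$$\delta_n=U_{n-1}^*-U_{n-1}(x_n),\qquad \omega_n=V_{n-1}(x_n)-V_{n-1}^*.$$
From here on, $a_n$ has this meaning rather than that of Section 2. We prove the following by induction for $0\le n\le N$.

$(I_n)$ *We have $a_n\ge3^{-n}$. At $x_n$, the generations $j\le n-2$ have their limit values, generation $n-1$ is within $\ell^1$ distance $\varepsilon a_n$ of its limit values, and the generations $j\ge n$ and $W$ vanish.*

The statement $(I_0)$ is trivial. Let $n<N$, and suppose that the construction and the estimates below have been obtained at the earlier steps. Write $a,\bar a,\delta$ for $a_n,\bar a_n,\delta_n$. By $(I_n)$,
$$|\bar a-a|\le\varepsilon a,\qquad|\delta|\le\varepsilon a.$$
The calculation of $x_{n+1}$ will be valid for all nonnegative parameters of the later generations, so the construction is not circular.

*(a) Limit values of generation $n$.* Set
$$A_n^*=\frac{D_{n-1}^*E_{n-1}^*}{\bar a_{n-1}},\qquad \alpha_n=U_{n-1}(x_n),\qquad\gamma_n=V_{n-1}^*,\qquad\theta_n=p\beta A_n^*.$$
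Then $\chi_j^*=0$ for $j\le n$, and (3.4) gives $Q_n^*=(\bar a^2-\Delta)/2$. Define the other limit values by
$$\bar aD_n^*=Q_n^*-\psi^*,\qquad \bar aE_n^*=\tfrac12(D_n^*)^2+\psi^*,\qquad \bar a_{n-1}U_n^*=\phi(A_n^*-\theta_n), \tag{3.6}$$
where $\psi^*=\delta B_n^*+\delta^2/2$. The first equation is linear in $D_n^*$, with coefficient $\bar a+\delta>0$.

We have $A_0^*=U_0^*=0$. For $n\ge1$, the estimates (3.7) and (3.10) of the preceding step give $A_n^*=a/6+O(\varepsilon a)$. Using only $0\le A_n^*\le a$ and (3.1), we obtain
$$D_n^*=a/2+O(\varepsilon a),\qquad E_n^*=a/8+O(\varepsilon a). \tag{3.7}$$
Thus $B_n^*=a/3+O(\varepsilon a)$ for $n\ge1$, and $B_0^*=D_0^*$.

In particular $S_n^*-\alpha_n=B_n^*+\delta>0$. So $\psi^*$ is the value of $\psi_n$ at the limit point, and the starred values do solve their fixed point equations. Also $0\le U_n^*\le a/100$, so $V_n^*>0$, as required for $\gamma_{n+1}$.

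By (3.6), and because $\delta_0=0$,
$$\bar a_{n+1}=\frac{\bar a}2-\frac{(D_n^*)^2}{2\bar a}+\frac\Delta{2\bar a}
=\frac38\bar a+\frac{\psi^*}{2\bar a}+O(\varepsilon^2a)
=\frac38\bar a+\frac\delta6+O(\varepsilon^2a). \tag{3.8}$$

*(b) The older generations.* Each diagonal entry of $F'(x)$ is $a$, or $\bar a_j$ or $\bar a_j+\delta_j$ with $j<n$. Hence $F'(x)$ is invertible. The generations $j\le n-2$ do not move.

Let $n\ge1$, freeze those generations, and keep generation $n-1$ within $\varepsilon a$ of its limit. In this region,
$$\chi_{n-1}=0,\qquad \psi_{n-1}=\delta_{n-1}B_{n-1}+\tfrac12\delta_{n-1}^2,\qquad A_{n-1}\ge\theta_{n-1}.$$
(For $n=1$ we use that $A_0$ is always zero.) The equations for $A_{n-1}$ and $D_{n-1}$ are thus affine, and they are solved exactly at both $y$ and $x_+$.

The equations for $U_{n-1}$ and $E_{n-1}$ have the form $\bar a_jT=g(A_{n-1},D_{n-1})$. Here $T$ is the unknown, $j\in\{n-2,n-1\}$, and $g$ is a quadratic polynomial. We have $Lg(y)=g^*+O(\varepsilon^2a^2)$ and $Lg(x_+)+Rg=g(y)=g^*$. Therefore
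$$\text{generation }n-1\text{ is within }O(\varepsilon^2a)\text{ of its limit at }y,\text{ and equals it at }x_+. \tag{3.9}$$

*(c) The later generations.* Let $T$ be one of $U_n,E_n,W$, or a coordinate of a generation $j>n$. By (3.3), $(I_n)$ and $S_n(x)=\alpha_n$, the function $L(T\circ G)$ is a multiple of $T$, with a factor less than $1$. Hence $T(y)=T(z)=0$.

It follows that the components of $G$ belonging to $W$ and to the generations $j>n$ vanish at $z$. By (3.5), these coordinates vanish at $x_+$ as well.

*(d) The form $\tau$.* For $j\ne n$ we have $L\chi_j=0$ and $R\chi_j=0$. By (3.9), the numbers $L\chi_n(y)$, $L\chi_n(x_+)$ and $R\chi_n$ are $O(\varepsilon^2a^2)$. Thus (3.1) and (3.5) give
$$\begin{gathered}
\tau(y)-\tau(x)=\frac a2+O(\varepsilon^2a),\qquad \tau(x_+)-\tau(y)=\frac a8+O(\varepsilon^2a),\\
a_{n+1}=\frac38a+O(\varepsilon^2a).
\end{gathered} \tag{3.10}$$
In particular, $a_{n+1}\ge3^{-n-1}$.

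*(e) Generation $n$.* By (3.5) and (3.9), both $A_n(y)$ and $A_n(x_+)$ equal $A_n^*+O(\varepsilon^2a)$. By (c), (3.9) and (3.10),
$$D_n(y)=\tau(y)-\sigma_n(y)=\bar a-a/2+O(\varepsilon^2a)=D_n^*+O(\varepsilon a).$$
Hence $B_n(y)=B_n^*+O(\varepsilon a)$.

We now evaluate the terms in the equation for $D_n(x_+)$:
$$\begin{aligned}
L(\sigma_nD_n)(x_+)+R(\sigma_nD_n)&=(1-a)D_n(x_+)+(a-\bar a)D_n(y)+O(\varepsilon^2a^2),\\
LQ_n(x_+)+RQ_n&=Q_n^*+O(\varepsilon^2a^2),\\
L\psi_n(x_+)+R\psi_n&=\psi_n(y)=\psi^*+O(\varepsilon^2a^2).
\end{aligned}$$
The last line uses $L\psi_n=0$ and the homogeneity of $\psi_n$ about $x$. The contribution of $\chi_n$ is $O(\varepsilon^2a^2)$. By (3.6),
$$aD_n(x_+)=\bar aD_n^*+(a-\bar a)D_n(y)+O(\varepsilon^2a^2)=aD_n^*+O(\varepsilon^2a^2).$$
So $A_n$ and $B_n$ are within $O(\varepsilon^2a)$ of their limits at $x_+$.

The equation for $U_n$ gives
$$\bar a_{n-1}U_n(x_+)=p^{-2}\phi\big(pA_n(y)-\theta_n\big)=\phi\big(A_n(y)-\beta A_n^*\big).$$
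This shows that $\alpha_{n+1}\ge0$. Subtracting it from the last equation in (3.6) and using (3.2), we get
$$\bar a_{n-1}\delta_{n+1}=\mu(A_n^*)^2+O(\varepsilon^2a^2).$$
Since $\mu\le\varepsilon$, we conclude that
$$\delta_1=0,\qquad \frac{\delta_{n+1}}{a_{n+1}}=\frac\mu{36}+O(\varepsilon^2)\quad(n\ge1). \tag{3.11}$$
Finally, $\sigma_{n+1}(x_+)-\sigma_{n+1}^*=\bar a_{n+1}-a_{n+1}$. Therefore
$$\omega_{n+1}=\bar a_{n+1}-a_{n+1}+\delta_{n+1}+O(\varepsilon^2a). \tag{3.12}$$

*(f) Closing the induction.* Let $u_j=\bar a_j/a_j-1$, so that $u_0=0$. By (3.8) and (3.10),
$$u_{j+1}=u_j+\frac49\,\frac{\delta_j}{a_j}+O(\varepsilon^2)\qquad(j\le n).$$
We sum these relations, using (3.11), (3.12), $\mu=\varepsilon/N$ and $N\varepsilon^2=\lambda\varepsilon$. This gives
$$\frac{\omega_{n+1}}{a_{n+1}}=\varepsilon\Big(\frac{n+1}{81N}+O\big(\lambda+N^{-1}\big)\Big). \tag{3.13}$$
Fix $\lambda$ small enough, and then take $N_0$ large enough. Parts (b)–(e) and (3.13) then imply $(I_{n+1})$. They also give
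$$\frac{\varepsilon a_n}{200}\le\omega_n\le\varepsilon a_n\qquad(N/2\le n\le N). \tag{3.14}$$

**Step 4. The last coordinate.** Put $M_n=M(x_n)$ and $v_n=M_n/a_n$. For $n<N/2$, the coordinate $M$ vanishes at $x_n$, $y_n$ and $x_{n+1}$.

Let $N/2\le n<N$ and write $\omega=\omega_n$. By (3.9), the function $V_{n-1}-\gamma_n$ equals $\omega$ at $x$, equals some $\varrho=O(\varepsilon^2a)$ at $y$, and vanishes at $x_+$. Since $\phi(t)=t^2/2-\phi(-t)$, we obtain
$$L\chi(y)=-\tfrac12\omega^2+\omega\varrho,\qquad L\chi(x_+)=-\tfrac12\omega^2,$$
$$R\chi=\tfrac12(\omega-\varrho)^2-p^{-2}\phi\big(-(1-p)\omega-p\varrho\big).$$
The subtracted term lies between $0$ and $\varrho^2/2$. Thus (3.5) yields
$$\begin{aligned}
aM(y)&=(\tau(y)-\tau(x))M_n+\tfrac12\omega^2+O(\varepsilon^3a^2),\\
aM_{n+1}&=(\tau(x_+)-\tau(y))M_n+(\tau(y)-\tau(x))M(y)+O(\varepsilon^3a^2).
\end{aligned}$$
By (3.10),
$$v_{n+1}=\big(1+O(\varepsilon^2)\big)v_n+\frac23\Big(\frac{\omega_n}{a_n}\Big)^2+O(\varepsilon^3).$$

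For large $N_0$, (3.14) now shows that $M$ is nonnegative at all these points, and that
$$v_N\ge c_1N\varepsilon^2=c_1\lambda^2/N \tag{3.15}$$
with an absolute constant $c_1>0$. Let
$$Z=\{M(x_n),\,M(z_n):0\le n<N\}\subset[0,\infty).$$
This set contains $0$ and has at most $2N$ elements. The first $N$ iterations are unchanged by any choice of $b$ with $b=b'=0$ on $Z$.

**Step 5. The remaining iterations.** By the argument of Step 3(b), all generations have their limit values from $x_{N+1}$ on. Also $L\chi=0$ and $R\chi=0$ at every iteration $n\ge N$. Hence $a_n$ obeys the recurrence (2.1) for $n\ge N$, starting from $a_N>\sqrt\Delta$. We define $q_n$ as in (2.1).

We shall arrange that $b(M_n)=b'(M_n)=0$ for all $n$. Then $F'(x_n)$ is invertible as before, and (3.5) gives
$$\zeta_n:=M(z_n)=\big(1-p(1-q_n)\big)M_n,\qquad M_{n+1}=\frac32q_n^2M_n+\frac{g_n}{a_n}, \tag{3.16}$$
where $g_n=p^{-2}b(\zeta_n)$.

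The function $b$ will be a sum of bumps on disjoint open intervals $I_n$ centered at $\zeta_n$. On an interval of half-length $\rho$ there is a piecewise quadratic $C^1$ bump with $|b''|\le1$, vanishing with its derivative at the endpoints, whose central value is any prescribed number in $[-\rho^2/4,\rho^2/4]$.

*Amplification.* For $N\le n\le K$ we have $a_n\ge3^{-n}$. So $\Delta/a_n^2\le\varsigma:=0.9^K$, by (3.1). Give $I_n$ the half-length $pM_n/20$. Then
$$I_n\subset(0.44M_n,M_n),$$
and any value $|g_n|\le M_n^2/1600$ is available.

Call $n$ *free* if $I_n\cap Z=\emptyset$. Put
$$g_n=\min\{M_n^2/1600,\ a_nM_n/40\}$$
if $n$ is free, and put no bump on $I_n$ otherwise. In either case $0<M_{n+1}\le0.4M_n$. The intervals are therefore disjoint and contain no $M_j$ with $j\ge N$. At most $2N$ indices fail to be free.

By (2.2) and (3.16),
$$v_{n+1}\ge(1-4\varsigma)v_n+2g_n/a_n^2.$$
For large $N_0$ we have $(1-4\varsigma)^K\ge1/2$. Thus $\tilde v_n=(1-4\varsigma)^{N-n}v_n$ lies in $[v_n,2v_n]$ and is nondecreasing. At free indices,
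$$\tilde v_{n+1}\ge\tilde v_n\big(1+\min\{\tilde v_n/1600,\ 1/20\}\big).$$

While $\tilde v_n\le80$, each free index lowers $1/\tilde v_n$ by at least $1/1680$. After that, each free index multiplies $\tilde v_n$ by at least $1.05$. In view of (3.15), a sufficiently large absolute constant $K_0$ guarantees a free index $n_1<K$ with
$$v_{n_1}\ge5000N^6\ge5000(1-p)^{-3}.$$
We use the rule above only for $n<n_1$.

*Escape.* For $n\ge n_1$, choose $g_n$ so that
$$M_{n+1}=-\frac{2|M_n|}{1-p}. \tag{3.17}$$
By (3.16), this requires only $|g_n|\le3a_n|M_n|/(1-p)$. At $n=n_1$ such a value is available on $I_{n_1}$, since $v_{n_1}\ge4800/(1-p)$.

For $n>n_1$, give $I_n$ the half-length $p(1-p)|M_n|/4$. Any $|g_n|\le(1-p)^2M_n^2/64$ is then available. This suffices, because $|v_n|\ge v_{n_1}\ge192(1-p)^{-3}$. Since $1-p<\zeta_n/M_n<1-p/2$, we have
$$I_n\subset\big(M_n,\ \tfrac12(1-p)M_n\big)=\big(M_n,\ -|M_{n-1}|\big).$$
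These intervals are disjoint and lie on the negative half-line. They contain no $M_j$ and no point of $Z$.

The function $b$ thus has all the required properties. All iterates are well defined, and $\|x_n\|\ge|M_n|\to\infty$ by (3.17). Finally,
$$m=4N+2,\qquad 1-2\eta=10^{-K_0N},\qquad N\le(N_0+1)(1-p)^{-1/2}.$$
This proves the theorem. $\square$

**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $p\in(0,1)$,*
$$\exp\Big(-\frac{C}{\sqrt{1-p}}\Big)\le1-2H(p)\le\exp\Big(-\frac1{4\sqrt{1-p}}\Big).$$
*In particular, $H(p)=1/2$ if and only if $p=1$.*

**Proof.** The lower bound follows from Theorem 3.1.

For $p<12/13$, Lemma 2.1(a) and Theorem 2.2 give $1-2H(p)\le0.3<e^{-\sqrt{13}/4}$, which implies the upper bound.

For $p\ge12/13$, Lemma 2.1(b) and Theorem 2.2 give $1-2H(p)\le(9/64)^\nu$. Here $4\nu\ge\nu+3\ge0.6/\sqrt{1-p}$, and $0.15\log(64/9)>1/4$.

The equality $H(1)=1/2$ is the classical result recalled in (2.9). $\square$

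*Remark 3.3.* We relate these results to earlier ones.

**Case 1.** *The criteria in [1], [2].* In terms of $\ell\eta$ alone, both give $\ell\eta<0.32666$. Lemma 2.1 and Theorem 2.2 give the following sufficient conditions.

| $p$ | bound on $\ell\eta$ |
|---|---|
| any $p\in(0,1)$ | $0.35$ |
| $12/13$ | $0.476$ |
| $0.99$ | $0.499998$ |
| $0.999$ | $1/2-10^{-21}$ |

We have not tried to optimize these numbers. The analysis in [1] also exploits a center-Lipschitz constant smaller than $\ell$, which we do not use.

**Case 2.** *Inexact Newton methods.* Estimate (2.12) exhibits (NCTM) as a perturbation of the two-step method, of relative size $O(1-p)$. For Newton's method with relative residual errors, Ferreira and Svaiter [4] obtain the tolerance $(1-\sqrt{2\ell\eta})/(1+\sqrt{2\ell\eta})$, which is of order $1-2\ell\eta$. By Theorem 3.2, as $\ell\eta\to1/2$ the admissible size of $1-p$ is much larger: it has exact order $|\log(1-2\ell\eta)|^{-2}$.

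**Case 3.** *The hybrid method.* By Theorem 3.1, the preliminary Newton steps of [2] cannot simply be omitted for any $p<1$, even when $F$ is defined on the whole space. The example has a Lipschitz derivative and uses the $\ell^1$ norm, in a dimension that grows as $p\to1$. It makes no assertion about Hilbert spaces, or about classes with bounds on higher derivatives.

## CONCLUSION

For operators with Lipschitz derivative on general Banach spaces, the choice of $p$ affects the convergence domain of (NCTM). The full Kantorovich condition is sufficient only for $p=1$. For $p<1$, the margin $1-2\ell\eta$ that is needed is exponentially small in $(1-p)^{-1/2}$, and the exponent $1/2$ is exact. We have not determined whether $\sqrt{1-p}\,\log(1-2H(p))$ has a limit as $p\to1$.
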